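# The optimal breakdown value of robust PLS regression in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vanden Branden and Hubert showed that SIMPLS based on a robust scatter matrix inherits the bounded influence function and the breakdown value of that matrix. Their breakdown theorem needs n > 2(p+q), for n observations, p regressors and q responses. We add a stopping rule to SIMPLS that keeps the influence function of the slope at regular elliptical models. It gives the maximal finite-sample breakdown value ⌊(n+1)/2⌋/n for all n ≥ 2, p and q, provided the regressor vectors are distinct. Our main result determines how much gross-error contamination can be resisted uniformly as p grows, with q and the number of components fixed. At Gaussian scale mixtures with an injective trace-class scatter operator, the best value for a consistent, response-equivariant method is an explicit function of canonical correlations, and the new estimator attains it. For one component and one response with multiple correlation ρ, it equals min{1/2, 1 − √((1−ρ)/(1+ρ))}. For SIMPLS based on the MCD or reweighted MCD functional, the corresponding value at Gaussian models is zero.

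**Key words:** Partial least squares, SIMPLS, Breakdown value, Influence function, Canonical correlation, High-dimensional data.

## 1 Introduction

Partial least squares (PLS) regression fits the model

$$y_i=\beta_0+\mathcal B'x_i+e_i,\qquad x_i\in\mathbb R^p,\quad y_i\in\mathbb R^q,\quad i=1,\dots,n,$$

through a small number $k$ of latent components. We write $z_i=(x_i,y_i)$ and $m=p+q$. The SIMPLS algorithm [2] uses only the mean and the covariance matrix of the $z_i$, so it can be robustified by plugging in other estimates.

Vanden Branden and Hubert [1] analysed this approach. Their Theorem 1 gives the influence function of the slope. Their Theorem 2 states that the regression estimates inherit the breakdown value of the location and scatter estimates, if $n>2m$ and the data are in general position. For affine equivariant scatter matrices, such as the minimum covariance determinant (MCD) estimator, this value is at most $\lfloor(n-m+1)/2\rfloor/n$ [3]. For $p>n$, where PLS is mostly used, they reported empirical results only.

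Other robust PLS algorithms are proposed in [4, 5, 6]. Regularized scatter matrices [7] and ridge-type plug-in regression [8] have breakdown guarantees in high dimensions, but a fixed amount of regularization changes the parameter being estimated. Dimension-free robust covariance estimates [9, 10] can be combined with perturbation bounds for PLS [11] to handle sufficiently small amounts of contamination. We know of no result that identifies the largest amount a consistent PLS method can resist when $p$ is large.

In this paper we determine that amount for gross-error contamination of Gaussian scale mixtures with injective trace-class scatter, $k$ and $q$ being fixed. It is attained by stopping SIMPLS as soon as the covariance of the next component falls below a measure of lack of fit. The optimal value can be less than 1/2, so the 50% that is inherited in each fixed dimension cannot in general be uniform in the dimension.

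Section 2 describes the estimator. Section 3 shows that it keeps the influence function of [1] and has the maximal finite-sample breakdown value without any condition relating $n$ and $p$. Section 4 gives bias bounds that do not depend on $p$, the main result (Theorem 4), and a comparison with the MCD. Section 5 concludes, and the proofs are in the appendices.

## 2 The algorithms

### 2.1 The SIMPLS algorithm

Let $C$ be a positive semidefinite matrix with blocks $C_x$, $C_{xy}$ and $C_y$. In step $a$, let $P_a$ be the orthogonal projection onto the complement of $\operatorname{span}\{C_xr_1,\dots,C_xr_{a-1}\}$, and put

$$\lambda_a=\lambda_a(C)=\|P_aC_{xy}\|.$$

Here $\|\cdot\|$ is the Euclidean or operator norm. If $\lambda_a>0$, the weight vectors $(r_a,\mathbf q_a)$ are a dominant pair of unit singular vectors of $P_aC_{xy}$, with ties broken arbitrarily. With $R_a=[r_1,\dots,r_a]$, the slope is

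$$B_a(C)=R_a(R_a'C_xR_a)^{-1}R_a'C_{xy}=\sum_{b\le a}\frac{\lambda_b}{r_b'C_xr_b}\,r_b\mathbf q_b'. \tag{1}$$

We put $B_0=0$. If $\lambda_a=0$ the algorithm ends, and we put $\lambda_b=0$ and $B_b=B_{a-1}$ for $b\ge a$. The same definitions apply when $x$ lies in $\ell^2$.

We call $C$ *$k$-regular* if, for each $a\le k$, $\lambda_a$ is a positive simple singular value of $P_aC_{xy}$.

Let $\mathcal K(C)$ be the closed span of the columns of $C_x^tC_{xy}$, $t\ge0$. This is the Krylov space, or predictor envelope, of [12, 13]. If $\dim\mathcal K(C)=k$, then the $k$-component model holds exactly, and $B_k(C)$ is the regression slope (Lemma 1).

### 2.2 The robust approach

Let $G$ be a distribution on $\mathbb R^m$, for instance the empirical distribution of a sample. Let $g=(g_x,g_y)$ and $\tilde g$ be independent standard normal vectors in $\mathbb R^m$. In this subsection $\mathbb E$ averages over these vectors only.

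**Standardization.** Let $M(u)$ be the median of $u'z$, taken as the midpoint if it is not unique. Let $S(u)$ be the median absolute deviation (MAD). In a sample, $S(u)$ is the $(\lfloor n/2\rfloor+1)$th smallest absolute deviation, and $S^+(u)$ is the $(\lceil n/2\rceil+1)$th smallest, a modification in the spirit of [14]. In the functional version, $S^+=S$ and $1/n$ is read as zero. Identifying $g_x$ with $(g_x,0)$ and $g_y$ with $(0,g_y)$, put

$$\hat\mu_x=\mathbb E[g_xM(g_x)],\quad \hat\mu_y=\mathbb E[g_yM(g_y)],\quad s_x^2=\mathbb E\,S^+(g_x)^2,\quad s_y^2=\mathbb E\,S(g_y)^2 .$$

The location estimates are projection medians [15]. Let $D=\operatorname{diag}(s_xI_p,s_yI_q)$.

**Scatter.** Take any translation invariant positive semidefinite scatter estimate $\hat\Sigma$. Let $C$ be $D^{-1}\hat\Sigma D^{-1}$ divided by its trace.

One choice that is available in every dimension is the *projection scatter*. Put

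$$A=\frac{\mathbb E[S(D^{-1}g)^2(gg'-I)]}{2\,\mathbb E\,S(D^{-1}g)^2}.$$

By homogeneity of $S$, this matrix has trace one. Let $C$ be the positive semidefinite matrix of trace one that is nearest to $A$ in the Frobenius norm $\|\cdot\|_F$, and put $\hat\Sigma=DCD$. The idea of recovering a scatter matrix from robust scales of projections goes back to [16].

**Stopping rule.** Let $G_u$ be the law of $u'D^{-1}(z-\hat\mu)/\sqrt{u'Cu}$ under $G$. For an elliptical distribution with the fitted centre and scatter, $G_u$ does not depend on $u$. With $d_K$ the Kolmogorov distance, we therefore measure lack of fit by

$$\delta=\mathbb E\,d_K(G_g,G_{\tilde g}).$$

Let $\hat k$ be the largest $a\le k$ with $\lambda_a(C)>\delta^2+1/n$, and let $\hat k=0$ if there is none. The *stopped SIMPLS* estimates are

$$\hat{\mathcal B}=B_{\hat k}(\hat\Sigma)=\frac{s_y}{s_x}B_{\hat k}(C),\qquad \hat\beta_0=\hat\mu_y-\hat{\mathcal B}'\hat\mu_x. \tag{2}$$

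If one of the normalizing constants above is zero, we put $\hat{\mathcal B}=0$. Random projections have been used for testing fit in [17], and stopping rules for PLS based on residuals are studied in [18].

## 3 Robustness properties in fixed dimension

### 3.1 The influence function

As in [1], let $\mathcal F_m$ be the class of distributions with density $\det(\Sigma)^{-1/2}h((z-\mu)'\Sigma^{-1}(z-\mu))$, where $h$ is strictly decreasing. Put $\sigma(u)^2=u'\Sigma u$. The law $F_0$ of $u'(z-\mu)/\sigma(u)$ does not depend on $u$. We scale $\Sigma$ so that $F_0$ has MAD one, which does not affect the slope. Let $F_\epsilon$ be the mixture of $F$ and a point mass at $z$, with weights $1-\epsilon$ and $\epsilon$.

**Theorem 1.** *Let $F\in\mathcal F_m$, and suppose that $\hat\Sigma(F)$ is a positive multiple of $\Sigma$, as is the case for the projection scatter. Then $\hat{\mathcal B}(F)=B_k(\Sigma)$. If moreover $\Sigma$ is $k$-regular and $\hat\Sigma$ has an influence function at $F$, then for each $z$,*

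$$\hat{\mathcal B}(F_\epsilon)=B_k(\hat\Sigma(F_\epsilon))\quad\text{for all sufficiently small }\epsilon.$$

*In particular, the stopped slope has the same influence function as the plug-in slope of [1].*

### 3.2 Breakdown property

The finite-sample breakdown value $\epsilon^*(T,Z_n)$ is the smallest fraction of the sample $Z_n$ whose replacement can make $\|T\|$ arbitrarily large. All estimators are assumed to be symmetric in the observations. We call an estimator *response-equivariant* if adding a vector to all responses adds that vector to the intercept.

**Theorem 2.** *Let $n\ge2$, let $p$, $q$ and $k$ be arbitrary, and let $x_1,\dots,x_n$ be distinct. For any scatter estimator, stopped SIMPLS satisfies*

$$\epsilon^*((\hat{\mathcal B};\hat\beta_0),Z_n)=\lfloor(n+1)/2\rfloor/n.$$

*No response-equivariant estimator has a larger breakdown value.*

Compared with [1, Theorem 2], the conditions $n>2m$ and general position have gone, and the value no longer decreases with $m$. The proof is elementary, but the bound on the slope that it gives grows with $n$ and $p$. The harder question is whether a uniform bound exists.

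## 4 Robustness properties in high dimensions

Fix $q$ and $k$, and let $\mathcal H=\ell^2\oplus\mathbb R^q$. Let $\mathcal F_\infty$ be the class of laws of

$$z=\mu+\xi v,\qquad v\sim N(0,\Sigma),$$

where $\Sigma$ is an injective trace-class operator on $\mathcal H$ and $\xi>0$ is independent of $v$. No moments are required, so the class contains the Gaussian and all $t$ models.

We observe the first $p$ regressors and all responses. Let $\Pi_p$ be the corresponding projection, $F^{(p)}\in\mathcal F_{p+q}$ the law of $\Pi_pz$, and $\Sigma^{(p)}=\Pi_p\Sigma\Pi_p$. Vectors and matrices are padded with zeros, so that $\|\Sigma^{(p)}-\Sigma\|\to0$. This is the usual setting for spectra and other functional data.

### 4.1 The influence function and the bias

**Theorem 3.** *Let $F\in\mathcal F_\infty$ and use the projection scatter.*

*(i) If $\dim\mathcal K(\Sigma)=k$, or if $\Sigma$ is $k$-regular, then $\hat{\mathcal B}\to B_k(\Sigma)$ in probability as $n,p\to\infty$ at arbitrary rates.*

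*If $\Sigma$ is $k$-regular, there are positive constants $\epsilon_0$, $p_0$ and $K$, depending only on $F$ and $k$, such that the following hold for all $p\ge p_0$.*

*(ii) For $\epsilon\le\epsilon_0$ and every distribution $H$,*

$$\|\hat{\mathcal B}((1-\epsilon)F^{(p)}+\epsilon H)-B_k(\Sigma^{(p)})\|\le K\epsilon .$$

*The influence function of $\hat{\mathcal B}$ exists, and its norm is at most $K$.*

*(iii) For a sample from $F^{(p)}$ there is a random variable $\Delta_n\ge0$, with $\mathbb E\Delta_n\le K/\sqrt n$, having the following property. If $\epsilon+\Delta_n\le\epsilon_0$, then after any replacement of at most $\epsilon n$ observations,*

$$\|\hat{\mathcal B}-B_k(\Sigma^{(p)})\|\le K(\epsilon+\Delta_n).$$

### 4.2 Breakdown property

Let $T$ be a regression method, giving a slope and an intercept in each dimension. We consider two versions of its maximal size under contamination.

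* *Functional version.* Put $b_p(\epsilon)=\sup_H\|T((1-\epsilon)F^{(p)}+\epsilon H)\|$.
* *Sample version.* Fix any sequence $p_n\to\infty$ and take a sample of size $n$ from $F^{(p_n)}$. Let $b_n(\epsilon)$ be the supremum of $\|T\|$ over all replacements of the last $\lfloor\epsilon n\rfloor$ observations. The new values may depend on the whole sample.

The *high-dimensional breakdown value* $\epsilon^*_\infty(T,F)$ is the supremum of those $\epsilon$ for which $b_p(\epsilon)$ stays bounded as $p\to\infty$. In the sample version we require $b_n(\epsilon)$ to stay bounded in outer probability.

We call $T$ *consistent* if its slope converges to $B_k(\Sigma)$ at every $F\in\mathcal F_\infty$ with $\dim\mathcal K(\Sigma)=k$. In the sample version the convergence is in probability. Thus we only ask that $T$ find the true slope when the $k$-component model is exactly right.

For a finite-dimensional subspace $E\subset\ell^2$, let $\rho_1(E)\ge\rho_2(E)\ge\dots$ be the canonical correlations, computed from $\Sigma$, between $(P_Ex,y)$ and $P_{E^\perp}x$. Here $P_E$ is the orthogonal projection onto $E$. At most $\dim E+q$ of these correlations are nonzero. Define

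$$w(E)=\prod_i\sqrt{\frac{1-\rho_i(E)}{1+\rho_i(E)}},\qquad \epsilon_k(\Sigma)=\min\Big\{\frac12,\ 1-\sup_{\dim E<k}w(E)\Big\}.$$

**Theorem 4.** *Let $F\in\mathcal F_\infty$ and $k\ge1$. The following hold in both versions.*

*(i) For any scatter estimator, stopped SIMPLS satisfies $\epsilon^*_\infty\ge\epsilon_k(\Sigma)$.*

*(ii) Every consistent response-equivariant method satisfies $\epsilon^*_\infty\le\epsilon_k(\Sigma)$.*

*Hence $\epsilon_k(\Sigma)$ is the optimal high-dimensional breakdown value, and stopped SIMPLS with the projection scatter attains it.*

The value depends neither on the law of $\xi$ nor on the rate at which $p_n$ grows.

The mechanism is as follows. A fraction $1-w(E)$ of outliers can turn $F$ into another member of $\mathcal F_\infty$ that has fewer than $k$ components. Slightly more contamination then places the missing components in directions of very small variance, where the slope is very large. Below the threshold, any attempt to do so leaves a visible departure from ellipticity, which triggers the stopping rule.

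Arguments by indistinguishable models are classical in bias theory [19]. The quantity $-\log w(E)$ is also known as Wyner's common information of the two Gaussian blocks; see [20].

**Corollary 1.** *Let $F\in\mathcal F_\infty$.*

*(i) If $k=q=1$ and $\rho$ is the multiple correlation of $y$ and $x$, then*

$$\epsilon_1(\Sigma)=\min\Big\{\frac12,\ 1-\sqrt{\frac{1-\rho}{1+\rho}}\Big\}.$$

*This equals $1/2$ if and only if $\rho\ge3/5$.*

*(ii) We have $\epsilon_k(\Sigma)>0$ if and only if $\dim\mathcal K(\Sigma)\ge k$.*

*(iii) If all canonical correlations of $x$ and $y$ are less than one, then $\epsilon_k(\Sigma)\to0$ as $k\to\infty$.*

We finally compare with the two estimators recommended in [1] for low dimensions. For $1/2\le\alpha<1$, the MCD functional at $G$ selects a probability measure $Q\le G/\alpha$ whose covariance matrix has the smallest determinant [21]. The reweighted MCD is the covariance matrix of $G$ restricted to the points whose squared distance is at most $\chi^2_{m,0.975}$. Distances are computed from the mean of $Q$ and $c_1\operatorname{Cov}Q$, where $c_1\ge1$ is a consistency factor.

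**Theorem 5.** *Let $F\in\mathcal F_\infty$ be Gaussian. In the functional version, SIMPLS without stopping, based on the MCD or on the reweighted MCD, has $\epsilon^*_\infty=0$ for every $k$.*

By Theorem 4(i), adding the stopping rule to either method raises this value to at least $\epsilon_k(\Sigma)$. By Theorem 1, it does so without changing the influence function of the slope at $k$-regular models.

## 5 Conclusions

A stopping rule based on lack of fit gives robust SIMPLS the maximal finite-sample breakdown value in every dimension. With the projection scatter, at regular models in $\mathcal F_\infty$, the influence function is bounded uniformly in the dimension. The estimator also attains the largest high-dimensional breakdown value that is compatible with consistency and response-equivariance.

Some limits should be noted. As in [1], breakdown means unbounded estimates, and under heavy contamination the method protects itself by dropping components, possibly all of them. In Theorem 4 the positions of the replaced observations are fixed in advance. If they may be chosen after seeing the data, the upper bound and Theorems 2 and 3 remain valid, but we have not determined the optimal high-dimensional value. The averages over $g$ are treated as exact, and we have not studied their Monte Carlo approximation.

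## Appendix A. Influence properties of the PLS slope

Throughout, $K$ denotes a constant that may change from line to line and does not depend on $n$ or $p$.

**Lemma 1.** *Let $C$ be positive semidefinite.*

*(a) The $\lambda_a$ are nonincreasing, and $\|B_a(C)\|\le\operatorname{tr}(C_y)/\lambda_a$ if $\lambda_a>0$.*

*(b) SIMPLS makes exactly $\dim\mathcal K(C)$ steps. If this number is $k$, then $C_xB_k(C)=C_{xy}$.*

*(c) Let $C_j\to C$ in norm, with each $C_j$ positive semidefinite. Along a subsequence, and for some way of breaking ties for $C$, we have $\lambda_a(C_j)\to\lambda_a(C)$ for all $a\le k$. If $\lambda_a(C)>0$, also $B_a(C_j)\to B_a(C)$.*

*(d) If $C$ is $k$-regular, then $B_k$ is continuously differentiable in a norm neighbourhood of $C$.*

*Proof.* We have $r_b'C_xr_c=0$ for $b\ne c$, and $r_b'C_{xy}=\lambda_b\mathbf q_b'$. Also $0<\lambda_b^2\le(r_b'C_xr_b)(\mathbf q_b'C_y\mathbf q_b)$. This justifies (1), and shows that both the $r_b$ and the $C_xr_b$ are linearly independent.

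(a) The ranges of the $P_a$ decrease, hence so do the $\lambda_a$. Taking traces in $C_{yx}R_a(R_a'C_xR_a)^{-1}R_a'C_{xy}\preceq C_y$ gives $\sum_{b\le a}\lambda_b^2/(r_b'C_xr_b)\le\operatorname{tr}C_y$. Now use (1).

(b) By induction, each $r_b$ lies in $\mathcal K(C)$. Suppose the algorithm ends after $a$ steps, and let $E=\operatorname{span}\{C_xr_1,\dots,C_xr_a\}$. Then $E$ contains the columns of $C_{xy}$, so it contains each $r_b=P_bC_{xy}\mathbf q_b/\lambda_b$. Comparing dimensions gives $E=\operatorname{span}\{r_1,\dots,r_a\}$. Hence $C_xE\subset E$ and $E=\mathcal K(C)$. The columns of $C_xB_a-C_{xy}$ lie in $E$ and are orthogonal to $E$, so they vanish.

(c) Suppose that the first $a-1$ weight vectors converge. By linear independence the projections $P_a$ converge in norm, and so does $\lambda_a$. If its limit is positive, pass to a subsequence along which $\mathbf q_a\in\mathbb R^q$ converges. Then $r_a=P_aC_{xy}\mathbf q_a/\lambda_a$ converges as well. If the limit is zero, the later $\lambda_b$ tend to zero by (a).

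(d) Each step involves a projection defined by independent vectors and a simple eigenvalue of the $q\times q$ matrix $C_{yx}P_aC_{xy}$. Both depend smoothly on their arguments. ∎

Write $\|\cdot\|_r$ for the $L^r$ norm with respect to $g$. For a unit vector $a$ and a symmetric matrix $U$, we have $\|a'g\|_2=1$ and $\|g'Ug-\operatorname{tr}U\|_2=\sqrt2\|U\|_F$. The Cauchy–Schwarz inequality therefore gives

$$\|\mathbb E[gf(g)]\|\le\|f\|_2,\qquad \|\mathbb E[f(g)(gg'-I)]\|_F\le\sqrt2\,\|f\|_2. \tag{3}$$

We also use the identity $\mathbb E[(g'Ug)(gg'-I)]=2U$.

**Lemma 2.** *Suppose that $G$ gives mass at least $1/2+\kappa$ to the ball with centre $c$ and radius $R$. For a sample, suppose also that $n\ge3/\kappa$. Then there is a function $t$ with*

$$|M(u)-u'c|\le t(u),\qquad S(u)\le S^+(u)\le2t(u),\qquad \|t(Lg)\|_8\le KR\|L\|/\sqrt\kappa$$

*for all vectors $u$ and all matrices $L$.*

*Proof.* Let $t(u)^2$ be $2/\kappa$ times the integral of $(u'(z-c))^2$ over the ball with respect to $G$. By Markov's inequality, $G(|u'(z-c)|\le t(u))\ge1/2+\kappa/2$. This gives the bounds on $M$, $S$ and $S^+$. The moment bound follows from Minkowski's inequality. ∎

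In the next lemma, $F$ is a fixed member of $\mathcal F_m$ or a truncation of a fixed member of $\mathcal F_\infty$, and $\mu,\Sigma$ are its parameters. Choose a ball $\mathbb B$ with centre $\mu$, with radius independent of $p$, such that $F(\mathbb B)\ge0.9$. Let $\Delta(g)$ be the largest difference between the probabilities that $G$ and $F$ give to the event that $(g_x'x,g_y'y)$ lies in a half-plane. Put

$$\Delta=\|\Delta(g)\|_4+|G(\mathbb B)-F(\mathbb B)|+1/n,\qquad t_D=\operatorname{tr}(D^{-1}\Sigma D^{-1}),\qquad C^*=D^{-1}\Sigma D^{-1}/t_D.$$

**Lemma 3.** *If $\Delta$ is below a positive constant that does not depend on $p$, then*

$$\|\hat\mu-\mu\|+|s_x^2-\operatorname{tr}\Sigma_x|+|s_y^2-\operatorname{tr}\Sigma_y|\le K\Delta .$$

*For the projection scatter, also $\|C-C^*\|_F\le K\Delta$. For any scatter, $\delta\to0$ as $\Delta+\|C-C^*\|_F\to0$, uniformly in $p$.*

*Proof.* Let $u=(ag_x,bg_y)$ with $a,b\ge0$ not both zero, and put $\Delta'=\Delta(g)+1/n$. Under $G$, the law of $u'(z-\mu)/\sigma(u)$ is within Kolmogorov distance $\Delta(g)$ of $F_0$. The density of $F_0$ is bounded below on $[-2,2]$. So there is a $c_0>0$ such that $\Delta'\le c_0$ implies

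$$|M(u)-u'\mu|+|S(u)-\sigma(u)|\le K\Delta'\sigma(u). \tag{4}$$

The same holds for $S^+$. If $\Delta'>c_0$, we use Lemma 2 and $1\le\Delta'/c_0$. In both cases, with $\Lambda=\sigma(u)+t(u)$,

$$|M(u)-u'\mu|\le K\Delta'\Lambda,\qquad |S(u)^2-\sigma(u)^2|\le K\Delta'\Lambda^2 .$$

Since $\|\Lambda\|_8\le K\max(a,b)$, Hölder's inequality bounds the $L^2$ norms of the left sides by $K\Delta$ when $a$ and $b$ are bounded. These bounds are uniform in $(a,b)$.

The choices $(a,b)=(1,0)$ and $(0,1)$, together with (3), give the first claim. In particular $D$ and $D^{-1}$ are bounded. The choice $(a,b)=(1/s_x,1/s_y)$ then gives $\|A-C^*\|_F\le K\Delta$. Projecting $A$ onto a closed convex set that contains $C^*$ does not increase this distance.

For the last claim, take $u=D^{-1}g$, so that $\sigma(u)^2=t_D\,g'C^*g$. As $C$ and $C^*$ have the same trace, $\|g'(C-C^*)g\|_2=\sqrt2\|C-C^*\|_F$. Moreover, $g'C^*g$ is at least $\|C^*\|$ times a $\chi^2_1$ variable, and $\|C^*\|$ is bounded below. Hence

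$$\frac{g'Cg}{g'C^*g}\to1,\qquad \frac{u'(\hat\mu-\mu)}{\sigma(u)}\to0$$

in probability, uniformly in $p$. Since $F_0$ is continuous, the Kolmogorov distance between $G_g$ and $F_0$ scaled by $\sqrt{t_D}$ tends to zero in probability. The triangle inequality gives $\delta\to0$. ∎

**Proof of Theorem 1.** At $F$ we have $M(u)=u'\mu$ and $S(u)=\sigma(u)$. Thus $\hat\mu=\mu$ and $A=C^*$. Also $C=C^*$ and $\delta=0$, so no available component is dropped.

At $F_\epsilon$ we have $\Delta\le2\epsilon$ and $C-C^*\to0$, so $\delta\to0$ by Lemma 3. By Lemma 1(c), $\lambda_k(C)$ has a positive limit. Hence $\hat k=k$ for small $\epsilon$. ∎

**Proof of Theorem 3.** By Lemma 3, the multiple $\tilde\Sigma=t_DDCD$ of $\hat\Sigma$ satisfies $\|\tilde\Sigma-\Sigma^{(p)}\|\le K\Delta$. Also $\lambda_k(\tilde\Sigma)=t_Ds_xs_y\lambda_k(C)$.

Under either assumption in (i), Lemma 1(b,c) shows that $\lambda_k(C)$ is bounded below when $\Delta$ is small and $p$ is large. Since $\delta^2+1/n\to0$ as $\Delta\to0$, we then have $\hat k=k$ and $\hat{\mathcal B}=B_k(\tilde\Sigma)$. This tends to $B_k(\Sigma)$, which does not depend on how ties are broken. If $\Sigma$ is $k$-regular, Lemma 1(d) gives

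$$\|\hat{\mathcal B}-B_k(\Sigma^{(p)})\|\le K\Delta .$$

In (ii) we have $\Delta\le2\epsilon$. For a clean sample, let $\Delta_n$ be the value of $\Delta$. Half-planes form a Vapnik–Chervonenkis class, so for each fixed $g$ the fourth moment of $\Delta(g)$ is at most $K/n^2$, with a universal constant [22, Theorem 2.14.1]. By Fubini's theorem, $\mathbb E\Delta_n\le K/\sqrt n$. Replacing at most $\epsilon n$ observations increases $\Delta$ by at most $2\epsilon$. This proves (i), (iii) and the bias bound in (ii).

It remains to show that the influence function exists. Fix $p$ and $z$, and write $\Sigma$ for $\Sigma^{(p)}$. For small $\epsilon$ the matrix $A$ is positive definite, so $C=A$. Hence $\hat\Sigma(F_\epsilon)$ is a multiple of

$$\Sigma+\tfrac12D\,\mathbb E\big[\{S(u)^2-\sigma(u)^2\}(gg'-I)\big]D,\qquad u=D^{-1}g .$$

By (4), the quotient $\{S(u)^2-\sigma(u)^2\}/\epsilon$ is bounded by $K\sigma(u)^2$. The density $f_0$ of $F_0$ is continuous and positive at $\pm1$. By the influence function of the MAD [23], the quotient therefore converges for almost every $u$ to

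$$\sigma(u)^2\operatorname{sign}\{|u'(z-\mu)|-\sigma(u)\}/(2f_0(1)).$$

Write the expectation as an integral over $u$. Since $D$ converges, dominated convergence shows that the matrix above is differentiable at $\epsilon=0$. Lemma 1(d) gives the influence function of $\hat{\mathcal B}$, and the bias bound shows that its norm is at most $K$. ∎

## Appendix B. Breakdown properties of the PLS estimates

By (2) and Lemma 1(a), whenever $\hat k\ge1$,

$$\|\hat{\mathcal B}\|\le\frac{s_y}{s_x\lambda_{\hat k}(C)},\qquad \lambda_{\hat k}(C)>\delta^2+1/n. \tag{5}$$

**Proof of Theorem 2.** Replace at most $\lceil n/2\rceil-1$ observations. More than half of the points remain in a fixed ball of radius $R$ about the origin. Hence $|M(u)|\le R\|u\|$ and $S(u)\le2R\|u\|$, so $\hat\mu$ and $s_y$ are bounded.

Any $\lceil n/2\rceil+1$ points include two original ones. In terms of the original regressors, this gives

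$$S^+(g_x)\ge\tfrac12\min_{i\ne j}|g_x'(x_i-x_j)|.$$

So $s_x$ is bounded below. By (5), $\|\hat{\mathcal B}\|\le ns_y/s_x$, and both estimates are bounded.

The converse is the usual translation argument [24]. Add a vector $t$ to the first $\lceil n/2\rceil$ responses, or subtract it from the others. The two resulting intercepts differ by $t$, so they cannot both remain bounded as $\|t\|\to\infty$. ∎

### The lower bound in Theorem 4

We need two finite-dimensional inequalities.

**Lemma 4.** *Let $d\ge2$, and let $P$ be a distribution on $\mathbb R^d$ with density $f(t)=\det(A)^{-1/2}h((t-b)'A^{-1}(t-b))$, where $h$ is decreasing. If $Q$ is a measure that is invariant under orthogonal maps and $Q\ge cP$, then*

$$Q(\mathbb R^d)\ge c\,\|A\|^{d/2}\det(A)^{-1/2}.$$

*Proof.* Let $f^*(t)=\sup_Of(Ot)$, where $O$ runs over a countable dense set of orthogonal matrices. By invariance, $Q\ge cf^*(t)\,dt$.

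Up to its boundary, a level set $\{f>s\}$ of positive volume is an open ellipsoid with centre $b$. Let $l$ be its largest semi-axis. Its volume is $\omega_dl^d\det(A)^{1/2}\|A\|^{-d/2}$, where $\omega_d$ is the volume of the unit ball.

One end of the longest axis has squared norm at least $\|b\|^2+l^2$. So the ellipsoid meets every sphere about the origin whose squared radius lies strictly between $\|b\|^2$ and $\|b\|^2+l^2$. The set $\{f^*>s\}$ contains all these spheres, and its volume is therefore at least

$$\omega_d\{(\|b\|^2+l^2)^{d/2}-\|b\|^d\}\ge\omega_dl^d .$$

Integrating over $s$ completes the proof. ∎

**Lemma 5.** *Let the positive definite $d\times d$ matrix $A$ be partitioned into two blocks with canonical correlations $\rho_i$. Then*

$$\frac{\det A}{\|A\|^d}\le\prod_i\frac{1-\rho_i}{1+\rho_i}.$$

*Proof.* Choose a block diagonal matrix $L$ such that $\Gamma=L'AL$ has identity diagonal blocks and an off-diagonal block with the $\rho_i$ on its diagonal and zeros elsewhere. Then $\|A\|L'L=\operatorname{diag}(D_1,D_2)\succeq\Gamma$, and

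$$\frac{\det A}{\|A\|^d}=\frac{\prod_i(1-\rho_i^2)}{\det D_1\det D_2}.$$

Since $D_1\succeq I$ and $D_2\succeq I$, passing to a principal submatrix of either does not increase its determinant. We may therefore assume that the two blocks have equal size. Put $\Theta=\operatorname{diag}(\rho_i)$. Then

$$\begin{pmatrix}D_1&-(I+\Theta)\\-(I+\Theta)&D_2\end{pmatrix}=\{\operatorname{diag}(D_1,D_2)-\Gamma\}+\begin{pmatrix}I&-I\\-I&I\end{pmatrix}\succeq0 .$$

Taking a Schur complement gives $\det D_1\det D_2\ge\prod_i(1+\rho_i)^2$. ∎

**Proof of Theorem 4(i).** Let $\epsilon<\epsilon_k(\Sigma)$. We prove the following deterministic statement.

> Let $F_j$ and $G_j$ be distributions on $\mathbb R^{p_j+q}$. Suppose that $F_j\to F$ weakly in $\mathcal H$ and $G_j\ge(1-\epsilon)F_j$. If the $G_j$ are empirical distributions, suppose that their sample sizes tend to infinity. Then the estimates at $G_j$ are bounded.

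The functional version follows by taking $F_j=F^{(p_j)}$. For the sample version, take the empirical distributions of the retained observations. These converge weakly to $F$ almost surely, by Varadarajan's theorem [25, Theorem 11.4.1] and because $\Pi_pz\to z$ uniformly on compact sets.

Suppose that the statement fails, and pass to a subsequence along which the estimates tend to infinity. We take further subsequences without comment. Note that the $F_j$ are uniformly tight.

*Step 1: standardization.* Since $\epsilon<1/2$, tightness, Lemma 2 and (3) show that $\hat\mu$, $s_x$ and $s_y$ are bounded.

Let $\omega(P,t)$ be the largest mass that $P$ gives to an interval of length $t$. If $x,\tilde x$ are independent draws of the regressors from $F_j$, and $F_j^{g_x}$ is the law of $g_x'x$ given $g_x$, then

$$\mathbb E\,\omega(F_j^{g_x},t)^2\le\Pr(|g_x'(x-\tilde x)|\le t)\le\mathbb E\min\{1,t/\|x-\tilde x\|\}.$$

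The right side converges to the same expression under $F$, which tends to zero with $t$. So for some $t>0$ and all large $j$, with probability at least $1/2$ over $g_x$, no interval of length $t$ has mass $1/2$ under $G_j$. On that event $S(g_x)\ge t/2$. Hence $s_x$ is bounded below, and the same argument applies to $s_y$.

We may thus assume that $s_x$ and $s_y$ have positive limits. Rescaling $x$ and $y$ preserves $\mathcal F_\infty$ and the $\rho_i(E)$. So we standardize the data and take $D=I$ from now on.

Denote the location estimate, the trace-one scatter and the lack of fit by $\mu_j$, $C_j$ and $\delta_j$. We may assume that $\mu_j$ converges weakly to some $\bar\mu$. The slopes must tend to infinity, so (5) gives

$$\delta_j\to0,\qquad \lambda_k(C_j)\to0. \tag{6}$$

*Step 2: from random directions to prescribed directions.* Put $\sigma_j(u)=\sqrt{u'C_ju}\le\|u\|$, and let $G_{j,u}$ be the law of $u'(z-\mu_j)/\sigma_j(u)$ under $G_j$. By Fubini's theorem there is a distribution $\nu_j$ with $\mathbb E\,d_K(G_{j,g},\nu_j)\le\delta_j$. For large $j$, let

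$$\eta_j=\{-\log(\delta_j+1/j)\}^{-1/4},$$

so that $\eta_j\to0$. For a bounded sequence $u_j$ in $\mathcal H$, put $\tilde u_j=\Pi_{p_j}u_j+\eta_jg$.

The law $G_{j,u}$ does not change when $u$ is multiplied by a positive number. The density of $N(a,I)$ with respect to $N(0,I)$ has second moment $\exp\|a\|^2$. Applying the Cauchy–Schwarz inequality to $\tilde u_j/\eta_j$ therefore gives

$$\mathbb E\,d_K(G_{j,\tilde u_j},\nu_j)\le\exp\{\|u_j\|^2/(2\eta_j^2)\}\sqrt{\delta_j}\to0. \tag{7}$$

Since $\mathbb E\sigma_j(g)^2=1$, we have $\sigma_j(\tilde u_j)-\sigma_j(u_j)\to0$ in probability. By tightness, $\eta_jg'z\to0$ in probability when $z\sim F_j$. We also use the inequality $|\omega(P,t)-\omega(P',t)|\le2d_K(P,P')$.

*Step 3: $C_j$ converges in norm to an injective operator.* Fix $a\ne0$ in $\mathcal H$, and let $F^a$ be the law of $a'z$ under $F$. This law is continuous. Take $u_j=a$. Given $g$, the law of $\tilde u_j'z$ under $F_j$ converges to $F^a$ in Kolmogorov distance, in probability. So if $\limsup\sigma_j(a)\le s$, then (7) gives

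$$\limsup_j\omega(\nu_j,t)\le\epsilon+\omega(F^a,st)\quad\text{for all }t>0. \tag{8}$$

Taking $s=\|a\|$, we find a $t_0>0$ with $\limsup\omega(\nu_j,t_0)<1/2$.

We claim that

$$u_j\to0\text{ weakly}\quad\Longrightarrow\quad\sigma_j(u_j)\to0. \tag{9}$$

Indeed, $u_j'z\to0$ uniformly on compact sets, so $\tilde u_j'z\to0$ in probability under $F_j$. If $\sigma_j(u_j)$ stayed away from zero along a subsequence, (7) would give $\liminf\omega(\nu_j,t_0)\ge1-\epsilon>1/2$ along it. This is a contradiction.

Next we claim that

$$\liminf_j\sigma_j(a)>0\quad\text{for every }a\ne0. \tag{10}$$

Choose $\kappa>0$ with $(1-\epsilon)(1-\kappa)>1/2$. By tightness and Markov's inequality, there is a $t$ such that $F_j(|g'z|\le t)\ge1-\kappa$ with probability at least $23/24$, for all $j$. Since $\mathbb E\sigma_j(g)^4\le3$, the Paley–Zygmund inequality gives $\sigma_j(g)^2\ge1/2$ with probability at least $1/12$.

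Both events hold with probability at least $1/24$, and then $\omega(G_{j,g},3t)\ge(1-\epsilon)(1-\kappa)$. Hence $\liminf\omega(\nu_j,3t)>1/2$. If (10) failed, this would contradict (8) with $s=0$.

We may assume that $C_j$ converges in the weak operator topology to a positive semidefinite operator $C$. It has trace at most one, so it is compact, and it is injective by (10).

To prove norm convergence, consider unit vectors $a_j=a+u_j$ with $u_j\to0$ weakly. By (9), $a_j'C_ja_j\to a'Ca$. By compactness of $C$, also $a_j'Ca_j\to a'Ca$. Every sequence of unit vectors has a subsequence of this form, so $\|C_j-C\|\to0$.

*Step 4: a spherical majorant.* By (6) and Lemma 1(b,c), the space $E=\mathcal K(C)$ has dimension less than $k$. It is invariant under $C_x$ and contains the columns of $C_{xy}$. Hence $C$ is block diagonal with respect to $V_1=E\oplus\mathbb R^q$ and $E^\perp$.

Let $V_2\ne\{0\}$ be a finite-dimensional subspace of $E^\perp$. Since $C$ is injective and block diagonal, we can choose $W$, whose columns form a basis of $V_1$ followed by a basis of $V_2$, such that $W'CW=I_d$. Here $d\ge2$. Let $Q_j$ be the law of

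$$Y_j=W'(z-\mu_j)+\eta_j\|z-\mu_j\|N,$$

where $z\sim G_j$ and $N\sim N(0,I_d)$ are independent. We may assume that $Q_j$ converges vaguely to a measure $Q$ of mass at most one.

When $z\sim F_j$, the second term of $Y_j$ tends to zero in probability. Therefore

$$Q\ge(1-\epsilon)F_W, \tag{11}$$

where $F_W$ is the law of $W'(z-\bar\mu)$ under $F$. This law is elliptical and unimodal, with scatter $W'\Sigma W$.

We show that $Q$ is invariant under orthogonal maps. Let $a\in\mathbb R^d$ be a unit vector and take $u_j=Wa$. Then $a'Y_j$ has the same law as $\tilde u_j'(z-\mu_j)$, and $\sigma_j(\tilde u_j)\to1$ in probability. A continuous function $f$ that vanishes at infinity is a uniform limit of functions of bounded variation, and $f(c\,\cdot)\to f$ uniformly as $c\to1$. Hence (7) gives

$$\int f(a't)\,dQ_j(t)-\int f\,d\nu_j\to0. \tag{12}$$

For $\phi\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives

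$$\phi(t)=\int_{S^{d-1}}f_a(a't)\,da,\qquad f_a(s)=(2\pi)^{-d}\int_0^\infty\hat\phi(ra)e^{irs}r^{d-1}\,dr .$$

The functions $f_a$ are uniformly bounded and continuous, and they vanish at infinity by the Riemann–Lebesgue lemma. By (12) and dominated convergence,

$$\int\phi\,dQ_j=\int\bar f\,d\nu_j+o(1),\qquad \bar f=\int_{S^{d-1}}f_a\,da .$$

The function $\bar f$ does not change when $\phi$ is composed with an orthogonal map. So $Q$ is invariant.

*Step 5: conclusion.* Apply Lemmas 4 and 5 to (11). This gives

$$1-\epsilon\le\prod_i\sqrt{\frac{1-\rho_i}{1+\rho_i}},$$

where the $\rho_i$ are the canonical correlations, under $\Sigma$, between the variables indexed by $V_1$ and by $V_2$. Let $V_2$ increase to a dense subspace of $E^\perp$. Since $V_1$ is finite-dimensional, the $\rho_i$ converge to the $\rho_i(E)$. Thus $\epsilon\ge1-w(E)\ge\epsilon_k(\Sigma)$, a contradiction. ∎

### The upper bound in Theorem 4

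**Lemma 6.** *Let $F\in\mathcal F_\infty$, $\dim E<k$, $1-w(E)<\epsilon<1$ and $L>0$. Then there is an $F^1\in\mathcal F_\infty$, with scatter $\Sigma^1$, such that*

$$F^1\ge(1-\epsilon)F,\qquad \dim\mathcal K(\Sigma^1)=k,\qquad \|B_k(\Sigma^1)\|>L .$$

*Proof.* Let $v\sim N(0,\Sigma)$. Let $Y_1,\dots,Y_s$ lie in the closed linear span of its coordinates, and put $c_i=\mathbb E[Y_iv]$. Then, as measures,

$$N\Big(0,\Sigma+\sum_ic_ic_i'\Big)\ge\det(I+\operatorname{Cov}Y)^{-1/2}\,N(0,\Sigma). \tag{13}$$

To see this, rotate $Y$ so that its components are independent. The left side is then obtained from $N(0,\Sigma)$ by multiplying the variance of each $Y_i$ by $\kappa_i=1+\operatorname{Var}Y_i$, while the part of $v$ that is independent of $Y$ is left unchanged. Finally, $N(0,\kappa)\ge\kappa^{-1/2}N(0,1)$ for $\kappa\ge1$. Inequality (13) carries over to the laws of $\mu+\xi v$, with the same $\mu$ and $\xi$ on both sides.

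We first remove the correlation between the two blocks. Write $v=v_1+v_2$, with $v_1\in V_1=E\oplus\mathbb R^q$ and $v_2\in E^\perp$. Let $(U_i,\tilde U_i)$ be the pairs of canonical variates of $v_1$ and $v_2$ with correlations $\rho_i>0$. All $\rho_i$ are less than one, because $w(E)>0$. Put $a_i=\mathbb E[U_iv_1]$ and $b_i=\mathbb E[\tilde U_iv_2]$. Then

$$\mathbb E[v_1v_2']=\sum_i\rho_ia_ib_i',\qquad \mathbb E[(U_i-\tilde U_i)v]=(1-\rho_i)(a_i-b_i).$$

Apply (13) with $Y_i=\sqrt{\rho_i}\,(U_i-\tilde U_i)/(1-\rho_i)$. These variables are independent, and $1+\operatorname{Var}Y_i=(1+\rho_i)/(1-\rho_i)$. We obtain

$$\Sigma^0=\Sigma+\sum_i\rho_i(a_i-b_i)(a_i-b_i)',\qquad N(0,\Sigma^0)\ge w(E)\,N(0,\Sigma).$$

The operator $\Sigma^0$ is block diagonal with respect to $V_1$ and $E^\perp$. Hence $\mathcal K_0=\mathcal K(\Sigma^0)$ is contained in $E$, and $s=k-\dim\mathcal K_0\ge1$.

We now add $s$ components of small variance. On $E^\perp$ the operator $\Sigma^0_x$ is compact and injective. So it has unit eigenvectors $f_1,\dots,f_s$ with distinct eigenvalues $\tau_i^2>0$ that are as small as we please. Fix a unit vector $e\in\mathbb R^q$, and for $\gamma>0$ put

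$$\Sigma^1=\Sigma^0+\gamma\sum_{i\le s}(\tau_if_i,e)(\tau_if_i,e)'.$$

This is of the form (13), with $\Sigma^0$ in place of $\Sigma$ and

$$\operatorname{Var}Y_i=\gamma\{1+(0,e)'(\Sigma^0|_{V_1})^{-1}(0,e)\}.$$

These variances do not depend on the $\tau_i$. We can therefore fix $\gamma$ so small that $N(0,\Sigma^1)\ge(1-\epsilon)N(0,\Sigma)$ for every choice of the $f_i$.

Each $f_i$ is an eigenvector of $\Sigma^1_x$ with eigenvalue $(1+\gamma)\tau_i^2$, and

$$\Sigma^1_{xy}=\Sigma^0_{xy}+\gamma\sum_i\tau_if_ie'.$$

Take these eigenvalues smaller than all eigenvalues of $\Sigma^0_x$ on $\mathcal K_0$. On the invariant space $\mathcal K_0\oplus\operatorname{span}\{f_i\}$, the projection onto each $f_i$ is then a polynomial in $\Sigma^1_x$. So $\mathcal K(\Sigma^1)$ contains each $f_i$ and the columns of $\Sigma^0_{xy}$. It therefore equals this invariant space, which has dimension $k$.

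By Lemma 1(b),

$$f_1'B_k(\Sigma^1)=\frac{\gamma}{(1+\gamma)\tau_1}\,e'.$$

The norm of this vector exceeds $L$ if $\tau_1$ is small enough. ∎

**Proof of Theorem 4(ii).** First let $\epsilon>1-w(E)$ for some $E$ with $\dim E<k$. Choose $\epsilon'$ strictly between these two numbers. For a given $L$, Lemma 6 provides $F^1=(1-\epsilon')F+\epsilon'H$ with $\|B_k(\Sigma^1)\|>L$. Consistency at $F^1$ gives $\liminf b_p(\epsilon)\ge L$.

In the sample version, a sample from $F^1$ consists of a binomial$(n,1-\epsilon')$ number of draws from $F$, together with other points. With probability tending to one, this number is at least $n-\lfloor\epsilon n\rfloor$. Up to its order, the sample is then one of the contaminated samples in the definition of $b_n(\epsilon)$. So $b_n(\epsilon)>L$ with probability tending to one. As $L$ is arbitrary, $T$ breaks down at $\epsilon$ in both versions.

Now let $\epsilon>1/2$. Mix $F^{(p)}$ in equal parts with a copy whose responses are shifted by $t$. This mixture and its translate by $-t$ are both $\epsilon$-contaminations of $F^{(p)}$, and their intercepts differ by $t$. Hence $b_p(\epsilon)=\infty$. For large samples, use the retained observations together with a shifted copy of them in the same way.

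Finally, stopped SIMPLS is response-equivariant. With the projection scatter it is consistent, by Theorem 3(i) in the sample version, and by Theorem 1 and Lemma 1(b,c) in the functional version. ∎

**Proof of Corollary 1.** Part (i) is the case $E=\{0\}$.

For (ii), if $\dim\mathcal K(\Sigma)<k$, then $w(\mathcal K(\Sigma))=1$. Conversely, if $\epsilon_k(\Sigma)=0$, there are spaces $E_j$ of dimension less than $k$ with $\rho_1(E_j)\to0$. Deleting the corresponding off-diagonal blocks of $\Sigma$ changes it by at most $\rho_1(E_j)\|\Sigma\|$ in norm, and makes $\lambda_k$ zero. Lemma 1(b,c) gives $\dim\mathcal K(\Sigma)<k$.

For (iii), we may take $z$ Gaussian. Let $E$ be spanned by the first $k-1$ principal axes of $\Sigma_x$. Then $P_Ex$ and $P_{E^\perp}x$ are uncorrelated. So at most $q$ of the $\rho_i(E)$ are nonzero, and they are the canonical correlations between $P_{E^\perp}x$ and the residual of $y$ on $P_Ex$. The covariance matrix of this residual is bounded below by the error covariance matrix, which is nonsingular by assumption. The variance of $y$ explained by $P_{E^\perp}x$ tends to zero as $k\to\infty$. Hence $w(E)\to1$. ∎

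### The MCD

**Proof of Theorem 5.** Take $\mu=0$, $0<\epsilon<\alpha$ and $L>0$. Let $\Gamma_0$ be the covariance of

$$x=(\zeta_1,2\zeta_2,\dots,k\zeta_k,0,\dots),\qquad y=2L(\zeta_1+\dots+\zeta_k)e,$$

where the $\zeta_i$ are independent standard normal variables and $e$ is a unit vector. Then $\dim\mathcal K(\Gamma_0)=k$ and $\|B_k(\Gamma_0)\|\ge2L$. By Lemma 1(b,c), we have $\|B_k\|>L$ for all positive semidefinite operators in an open neighbourhood $\mathcal N$ of $\Gamma_0$.

The range of $\Sigma$ is dense. So $\mathcal N$ contains the covariance $\Gamma$ of a uniform distribution on finitely many points $\pm c_i$ in that range. Let $H$ be uniform on the points $\pm t\Pi_pc_i$, where $t$ is a large constant chosen below. The squared Mahalanobis norms of these points with respect to $\Sigma^{(p)}$ are at most $t^2c_i'\Sigma^{-1}c_i$, so they are bounded in $p$.

Let $Q$ be an MCD solution at $(1-\epsilon)F^{(p)}+\epsilon H$. Write $Q=(1-\pi)Q_0+\pi Q_1$, where $Q_0$ is absolutely continuous and $\pi Q_1\le\pi_0H$, with $\pi_0=\epsilon/\alpha$. We show that $\pi\to\pi_0$.

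Use coordinates in which $F^{(p)}=N(0,I_m)$. The density of $Q_0$ with respect to this law is at most $L_0=(1-\epsilon)/(\alpha-\epsilon)$, so its relative entropy is at most $\log L_0$. Since the normal law maximizes entropy for a given covariance,

$$\log\det\operatorname{Cov}Q_0\ge\int(\|z\|^2-m)\,dQ_0-2\log L_0\ge-L_0\sqrt{2m}-2\log L_0 .$$

As $\operatorname{Cov}Q\succeq(1-\pi)\operatorname{Cov}Q_0$, it follows that

$$\log\det\operatorname{Cov}Q\ge m\log(1-\pi)-O(\sqrt m).$$

The admissible competitor $(1-\pi_0)F^{(p)}+\pi_0H$ has log determinant $m\log(1-\pi_0)+O(1)$. Hence $\pi\to\pi_0$, and $\pi Q_1-\pi_0H\to0$ in total variation.

In the original coordinates, $(1-\pi)Q_0\le F^{(p)}/\alpha$. Therefore

$$\|\operatorname{Cov}Q-\pi_0t^2\Gamma\|\le2\|\Sigma\|/\alpha+o(1).$$

For a large fixed $t$ and all large $p$, a multiple of the MCD scatter thus lies in $\mathcal N$.

Each atom of $H$ has $Q$-mass bounded below. By Chebyshev's inequality, its squared distance under $Q$ is at most the reciprocal of that mass. So for large $p$ the reweighting step keeps all atoms of $H$. The remaining retained mass is dominated by $F^{(p)}$. Hence the reweighted scatter is a multiple of $\epsilon t^2\Pi_p\Gamma\Pi_p+U$, with $0\preceq U\preceq\Sigma^{(p)}$. For large $t$ and $p$, a multiple of it again lies in $\mathcal N$.

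In both cases $\liminf b_p(\epsilon)\ge L$, and $L$ was arbitrary. ∎

## References

[1] K. Vanden Branden, M. Hubert, *Anal. Chim. Acta*, 515 (2004) 229–241.

[2] S. de Jong, *Chemom. Intell. Lab. Syst.*, 18 (1993) 251–263.

[3] P.L. Davies, *Ann. Statist.*, 15 (1987) 1269–1292.

[4] M. Hubert, K. Vanden Branden, *J. Chemom.*, 17 (2003) 537–549.

[5] S. Serneels, C. Croux, P. Filzmoser, P.J. Van Espen, *Chemom. Intell. Lab. Syst.*, 79 (2005) 55–64.

[6] J. González, D. Peña, R. Romera, *J. Chemom.*, 23 (2009) 78–90.

[7] K. Boudt, P.J. Rousseeuw, S. Vanduffel, T. Verdonck, *Stat. Comput.*, 30 (2020) 113–128.

[8] F. Centofanti, M. Hubert, P.J. Rousseeuw, arXiv:2605.08002 (2026).

[9] P. Abdalla, N. Zhivotovskiy, arXiv:2205.08494 (2022).

[10] A. Minasyan, N. Zhivotovskiy, arXiv:2301.09024 (2023).

[11] G. Finocchio, T. Krivobokova, arXiv:2307.08377 (2023).

[12] I.S. Helland, *Scand. J. Statist.*, 17 (1990) 97–114.

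[13] R.D. Cook, I.S. Helland, Z. Su, *J. R. Stat. Soc. B*, 75 (2013) 851–877.

[14] D.E. Tyler, *Ann. Statist.*, 22 (1994) 1024–1044.

[15] S. Durocher, D. Kirkpatrick, *Comput. Geom.*, 42 (2009) 364–375.

[16] R. Gnanadesikan, J.R. Kettenring, *Biometrics*, 28 (1972) 81–124.

[17] J.A. Cuesta-Albertos, R. Fraiman, T. Ransford, *Bull. Braz. Math. Soc.*, 37 (2006) 477–501.

[18] G. Blanchard, N. Krämer, *Anal. Appl.*, 14 (2016) 763–794.

[19] X. He, D.G. Simpson, *Ann. Statist.*, 21 (1993) 314–337.

[20] E. Sula, M. Gastpar, arXiv:1912.07083 (2019).

[21] E.A. Cator, H.P. Lopuhaä, *Bernoulli*, 18 (2012) 520–551.

[22] A.W. van der Vaart, J.A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.

[23] F.R. Hampel, *J. Am. Stat. Assoc.*, 69 (1974) 383–393.

[24] H.P. Lopuhaä, P.J. Rousseeuw, *Ann. Statist.*, 19 (1991) 229–248.

[25] R.M. Dudley, *Real Analysis and Probability*, Cambridge University Press, Cambridge, 2002.
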